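# Root n bandwidth selection beyond squared error: the role of the tails

Claude

*Autonomous unpublished manuscript*

ABSTRACT

For a smooth density, the bandwidth minimizing the mean integrated squared error of a kernel estimator can be estimated with relative error $n^{-1/2}$. This paper finds the best possible rate for a family of risks that includes $L_p$, total variation and Hellinger distance. The kernel is a compactly supported piecewise polynomial. The density is positive and infinitely differentiable on the line, with regular tails that are not too heavy for the loss. In this setting the root n rate is attainable for $L_p$ loss if and only if $\int f^{p-1}<\infty$, and hence never for $L_1$. At the normal density the local minimax rate is $n^{-1/2}(\log n)^{1/4}$ for $L_1$ loss and $n^{-1/10}(\log n)^{-7/10}$ for Hellinger loss. A smoothed bootstrap selector, with a pilot built from nonnegative kernel estimators, attains the best rate throughout. It also attains the best constant, except possibly for $L_1$ loss with a kernel differentiable at the origin.

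AMS Subject Classification: 62G07, 62G20.

key words: bandwidth selection, Hellinger distance, information bound, $L_1$ error, rates of convergence, smoothed bootstrap

## 1. Introduction

Given a sample $X_1,\dots,X_n$ from a density $f$, the kernel estimator is

$$\hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=K(x/h)/h .$$

Consider the exact risk

$$M(f,h)=E_f\int|\hat f_h^{\,\theta}-f^\theta|^p,\qquad p\ge1,\quad \max(1/p,1/2)\le\theta\le1,\tag{1.1}$$

and let $h_0(f)$ be any minimizer over $h>0$. The choice $\theta=1$ gives $L_p$ loss. The choice $\theta=1/p$ gives the Matusita distances, which are invariant under changes of variable. They run from total variation ($p=1$) to Hellinger distance ($p=2$). The question treated here is how accurately $h_0$ can be estimated.

For squared error the answer is classical. Least squares cross-validation has relative error of order $n^{-1/10}$ (Hall and Marron 1987). The best possible order is $n^{-1/2}$ (Hall and Marron 1991), and the best constant was found by Fan and Marron (1992). Root n selectors were given by Hall, Sheather, Jones and Marron (1991), Chiu (1991) and Hall, Marron and Park (1992). Jones, Marron and Park (1991) showed that smoothed cross-validation, a form of the smoothed bootstrap, can reach this rate with nonnegative kernels alone. All of this work uses the fact that the risk is quadratic in $f$.

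Much less is known for other losses, although there are strong arguments for them (Devroye and Györfi 1985). The closest work is that of Hall and Wand (1988), who found the asymptotically optimal $L_1$ bandwidth and estimated it consistently. Devroye (1989) and Hall (1990) give other first order methods. Devroye and Lugosi (1996) and Goldenshluger and Lepski (2011) prove oracle inequalities up to constant factors, for far larger classes of densities than are treated here. Kanazawa (1993) studies Hellinger loss, and Hall (1987) showed that tails govern Kullback–Leibler loss. These papers do not determine the best relative rate at which the optimal bandwidth can be estimated.

That rate is found here, for kernels such as the triangular, Epanechnikov and biweight, and for smooth positive densities with regular tails. Put

$$\kappa=p\theta,\qquad \tau=p(\theta-1/2).$$

Suppose the tails decay roughly like $|x|^{-1/a}$, where $a=0$ means faster than any power, and suppose $a\le\tau$. Then the best rate is

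$$n^{-\frac12+\frac25(1+a-2\tau)_++o(1)},$$

and root n selection is possible exactly when $\int f^{2\tau-1}<\infty$. For squared error this condition reads $\int f<\infty$, which is why it has not been seen in the classical theory. It fails for every Matusita distance. Even at the normal density, no selector for Hellinger loss improves on $n^{-1/10}$ by more than a power of $\log n$, in the local minimax sense.

The reason is as follows. Where data are plentiful, the stochastic part of the local risk is proportional to $(nh)^{-p/2}f^\tau$. The influence function of $\int f^\tau$ has second moment proportional to $\int f^{2\tau-1}$. If this diverges, it is cut off where a kernel window holds about one observation. In that region the normal approximation to $\hat f_h$ fails and the local risk is not a smooth function of $f$. The main technical step is an expansion of the exact risk that remains valid there.

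Section 2 gives the selector and the theorems, Section 3 discusses their limitations, and Section 4 contains the proofs.

## 2. Asymptotic Theory

The selector is a smoothed bootstrap, as in Taylor (1989) and Faraway and Jhun (1990). Resampling requires the pilot to be a genuine density. The pilot used here combines the transformation idea of Wand, Marron and Ruppert (1991) with the multiplicative bias correction of Terrell and Scott (1980).

Write $\langle x\rangle=(1+x^2)^{1/2}$ and $Y_i=\operatorname{arsinh}X_i$. Fix a symmetric $C^\infty$ density $L$ supported in $[-1,1]$ and an integer $r\ge500$, and put $g=n^{-1/r}$. For $j=1,\dots,r$ let $\hat q_j(y)=n^{-1}\sum_iL_{jg}(y-Y_i)$. Let $d_1,\dots,d_r$ solve $\sum d_j=1$ and $\sum d_jj^{2i}=0$ for $1\le i<r$. Put

$$\tilde q=\prod_j\hat q_j^{\,d_j}\quad\text{where }0<\max_j\hat q_j\le2\min_j\hat q_j,$$

and $\tilde q=\hat q_1$ elsewhere. Let $\tilde f$ be the density proportional to $\tilde q(\operatorname{arsinh}x)/\langle x\rangle$. The selector $\hat h$ is a minimizer of $M(\tilde f,h)$, defined arbitrarily if there is none.

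Write $R(K)=\int K^2$, $m_2=\int u^2K$ and $\psi=\log f$. The assumptions are as follows.

(A.1) $K$ is a symmetric density vanishing outside $(-1,1)$. On $[0,1]$ it is a polynomial with $K'<0$ on $(0,1)$, and $K'(0+)$, $K''(0+)$ are not both zero.

(A.2) $f$ is positive and infinitely differentiable. For each $j\ge1$ there is a $C_j$ with $\langle x\rangle^j|\psi^{(j)}(x)|\le C_j(2+|\psi(x)|)^{C_j}$.

(A.3) $\psi'(x)\neq0$ for large $|x|$, and $\psi''/\psi'^2\to a$ as $|x|\to\infty$, where $0\le a<1$ and $a\le\tau$.

Finite normal mixtures and the logistic density satisfy (A.2) and have $a=0$. Student's density with $\nu$ degrees of freedom satisfies (A.2) and has $a=1/(\nu+1)$. The case $p=1$, $K'(0+)=0$ will be called *singular*, and all other cases *regular*.

For large $u$ define

$$A(u)=\int_{f\ge1/u}f^\tau,\qquad V(u)=\int_{f\ge1/u}f^{2\tau-1},\qquad W(u)=\sum_{x:\,f(x)=1/u}|\psi'(x)|^{-1}.$$

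Let $N$ be the largest solution of $N^5=n^4A(N)^{2/p}$. It will be seen that $nh_0\asymp N=n^{4/5+o(1)}$. From now on $A,V,W$ without arguments are evaluated at $N$. The rate is

$$\rho_n^2=\frac{V}{nA^2}\ \ \text{(regular case)},\qquad \rho_n^2=\frac{V+W\log n}{nA^2}\ \ \text{(singular case)}.$$

Optimality is measured over shrinking neighborhoods of $f$. Put

$$q(x)=\langle x\rangle f(x),\qquad I=\{x:nq(x)\ge n^{1/20}\},\qquad \varepsilon(x)=n^{1/100}\{nq(x)\}^{-1/2}.$$

Note that $\varepsilon\le n^{-3/200}$ on $I$. Let $\mathcal A_n(k)$ be the set of densities $f_1$ such that

* on $I$, the function $v=f_1/f-1$ is $C^k$, with $\langle x\rangle^j|v^{(j)}|\le\varepsilon$ for $0\le j\le k$;
* off $I$, $f_1$ is at most $n^{-9/10}$ and has mass at most $n^{-14/15}$.

Let $\mathcal N_n(\Delta,k)$ consist of those members with $n\int(f_1-f)^2/f\le\Delta^2$.

**Theorem 1:** assume (A.1)–(A.3), and fix $\Delta\ge1$ and $k\ge4$.

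(i) Under sampling from any sequence $f_n\in\mathcal N_n(\Delta,k)$, in particular from $f$,
$$\hat h/h_0(f_n)-1=O_p(\rho_n).$$

(ii) There is a $c>0$ such that every selector $\check h$ satisfies
$$\liminf_{n\to\infty}\ \sup_{f_1\in\mathcal N_n(\Delta,k)}P_{f_1}\{|\check h/h_0(f_1)-1|>c\rho_n\}\ge1/4 .$$

(iii) $\rho_n=n^{-1/2+(2/5)(1+a-2\tau)_++o(1)}$. If $\int f^{2\tau-1}<\infty$ then $\rho_n\asymp n^{-1/2}$. Otherwise $n^{1/2}\rho_n\to\infty$.

The best constant involves both a Poisson and a normal approximation to the local risk. Let $S_\lambda=\sum K(U_i)$, where the $U_i$ form a Poisson process of rate $\lambda$ on $[-1,1]$. Let $Z$ be standard normal, and define

$$\Pi(\lambda)=E|S_\lambda^\theta-\lambda^\theta|^p,\qquad G(y_1,y_2,h)=\theta^py_1^\kappa\,E\Big|\Big(\frac{R(K)}{nhy_1}\Big)^{1/2}Z+\frac{h^2m_2y_2}{2y_1}\Big|^p,$$

$$B=G(y_1,y_2,h)-G(y_1,0,h),\qquad J=(nh)^{-\kappa}\Pi(nhy_1)+B .$$

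Write $D=h\,\partial/\partial h$ and $\partial_i=\partial/\partial y_i$. Evaluating at $(f(x),f''(x),h_0(f))$, put

$$\xi(x)=D\partial_1J+\frac{d^2}{dx^2}D\partial_2J,\qquad C_n=\int D^2J\,dx,\qquad \sigma_n^2=\frac{\operatorname{var}\xi(X_1)}{nC_n^2}.$$

**Theorem 2:** assume (A.1)–(A.3) and the regular case, and fix $k\ge4$. Then $\sigma_n\asymp\rho_n$. For every fixed $\Delta$, under any sequence $f_n\in\mathcal N_n(\Delta,k)$,

$$\{\hat h/h_0(f_n)-1\}/\sigma_n\xrightarrow{d}N(0,1).$$

Moreover, let $\ell$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Then

$$\lim_{\Delta\to\infty}\liminf_{n\to\infty}\ \inf_{\check h}\sup_{f_1\in\mathcal N_n(\Delta,k)}E_{f_1}\ell\big(\{\check h/h_0(f_1)-1\}/\sigma_n\big)=E\ell(Z).$$

Four cases illustrate the theorems.

*Case 1: $\theta=1$, $p>1$.* The condition for root n is $\int f^{p-1}<\infty$, which is automatic for $p\ge2$. For each $p<2$ it fails when $p-1<a\le p/2$. At $p=2$ we have $\Pi(\lambda)=R(K)\lambda$, and

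$$n\sigma_n^2\to\tfrac4{25}\Big\{\int(f^{(4)})^2f\big/R(f'')^2-1\Big\},$$

which is the constant of Fan and Marron (1992).

*Case 2: $L_1$ loss.* Here $V$ is the length of $\{f\ge1/N\}$, which always diverges. The orders of $\rho_n$ are:

| density | triangular kernel | Epanechnikov or biweight kernel |
|---|---|---|
| normal mixture | $n^{-1/2}(\log n)^{1/4}$ | $n^{-1/2}(\log n)^{1/4}$ |
| logistic | $n^{-1/2}(\log n)^{1/2}$ | $n^{-1/2}(\log n)^{1/2}$ |
| Student, $\nu>1$ | $n^{-1/2+2/(5\nu+5)}$ | $n^{-1/2+2/(5\nu+5)}(\log n)^{1/2}$ |
| Cauchy | $n^{-3/10}(\log n)^{-9/10}$ | $n^{-3/10}(\log n)^{-2/5}$ |

*Case 3: $\theta=1/p$, $1<p<2$.* At a normal mixture,
$$\rho_n\asymp n^{-(9-4p)/10}(\log n)^{-1/4}.$$
Thus every exponent between $1/2$ and $1/10$ is the optimal one for some invariant loss.

*Case 4: Hellinger loss.* At a normal mixture, $A\asymp(\log n)^{1/2}$ and $V\asymp N(\log n)^{-1/2}$. Hence
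$$\rho_n\asymp n^{-1/10}(\log n)^{-7/10}.$$

## 3. Limitations

The results are asymptotic, and no simulations are reported. The value of $r$ and the exponents defining the neighborhoods were chosen to keep the proofs short. The pilot is an extrapolation of high order, so the concern of Jones, Marron and Park (1991) about the sample sizes needed by higher order methods applies to it. That concern does not affect the lower bounds, which cover all selectors.

The theorems do not cover densities of bounded support, the Gaussian kernel, or tails with $a>\tau$. The last restriction excludes $L_1$ loss with tail exponent below that of the Cauchy density, and Hellinger loss with polynomial tails. In the singular case the best rate is determined but the best constant is not. There $\xi$ is not square integrable, because the density of $K(U)$, for $U$ uniform, has an inverse square root singularity at $K(0)$.

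## 4. Proofs

The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$, $x$ or $f_1$. The same holds for factors written $n^{o(1)}$. Unmarked expectations are under $f$, and $\|\cdot\|_b$ is the norm of $L_b(f\,dx)$. Functions of $x$ are also regarded as functions of $y=\operatorname{arsinh}x$, so that $q$ is the density of $Y_1$. Define

$$\mu(\lambda)=\lambda\ \ (\lambda\le1),\qquad\mu(\lambda)=\lambda^\tau\ \ (\lambda\ge1),$$
$$w=N^{-\kappa}\mu(Nf),\qquad\Omega=\|w/f\|_2,\qquad\Sigma=n^{-1/2}\Omega .$$

The function $w$ measures the size of the local risk.

Some consequences of the assumptions are needed first. By (A.3), each of the two terms of $W(u)$ is regularly varying with index $a$, and $|x\psi'|\to1/a>1$. So $|d\log q/dy|\ge c$ in the tails. It follows that $I$ is an interval on which $|y|+|\psi|\lesssim\log n$, and that the mass of $f$ outside $I$ is $O(n^{-19/20})$. By (A.2), all $y$-derivatives of $\psi$ are bounded by $n^{o(1)}$ on $I$. In particular $f,q,w,\varepsilon$ change by a factor $1+o(1)$ over a $y$-distance $n^{-c}$ from any point of $I$.

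In the tails the substitution $\lambda=Nf(x)$ replaces $dx$ by $W(N/\lambda)\,d\lambda/\lambda$. Karamata's theorem (Bingham, Goldie and Teugels 1987, Section 1.5) then shows that $A(\cdot)$ is slowly varying, that $P\{f(X_1)\le1/u\}\asymp W(u)/u$, and that

$$N^{-\tau}W=o(A),\qquad N^{1-2\tau}W\lesssim V=N^{(1+a-2\tau)_++o(1)} .$$

Thus $N=n^{4/5+o(1)}$, and $\psi(X_1)$ has all moments. If $A$ is unbounded, then $a=\tau<1$ and $V$ grows like a power of $n$. So for every $C$,

$$A^C\lesssim V^{1/2},\qquad\text{and}\quad A^C=o(V^{1/2})\ \text{ if }V\to\infty.\tag{4.A}$$

This proves Theorem 1(iii). The same calculations give

$$\int w\asymp N^{-p/2}A,\qquad\Omega^2\asymp N^{-p}V,\qquad\int w\min\{1,(Nf)^{-1/2}\}=o\Big(\int w\Big),\tag{4.B}$$

$$N^{1-\kappa}n^{-9/10-o(1)}\le\Sigma\le n^{-1/10+o(1)}\int w .\tag{4.C}$$

Since $\int_Idx/\langle x\rangle\lesssim\log n$, the Cauchy–Schwarz inequality gives

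$$\int_Iw\varepsilon\le n^{1/100+o(1)}\Sigma,\qquad\int_Iw\varepsilon^2\le n^{-1/200+o(1)}\Sigma .\tag{4.D}$$

Call a sequence of smooth functions $\zeta$ *tame* if it is supported in $\{Nf\ge c\}$ and $\langle x\rangle^j|\zeta^{(j)}|\le n^{o(1)}w/f$ for every $j\ge0$. The function $q(w/f)^2$ has $y$-integral $\Omega^2$, and on $I$ it changes by a bounded factor over $y$-intervals of length $n^{-o(1)}$. Hence tame functions satisfy

$$\langle x\rangle^j|\zeta^{(j)}|\le n^{o(1)}\Omega q^{-1/2}.\tag{4.E}$$

For any $\zeta$ write $v_\zeta=(\zeta-E\zeta)/(n\operatorname{var}\zeta)^{1/2}$.

**Lemma 4.1:** under (A.1)–(A.3), $C_n\asymp\int w$. For large $n$ and all $f_1\in\mathcal A_n(4)$, minimizers $h_0(f_1)$ exist. Uniformly, they satisfy $h_0(f_1)\asymp N/n$ and

$$C_n\log\frac{h_0(f_1)}{h_0(f)}=-\int_I\xi\,(f_1-f)+o(\Sigma).$$

**Lemma 4.2:** under (A.1)–(A.3):

(i) With $b=2-1/\log n$, we have $\|\xi\|_b\lesssim n^{1/2}C_n\rho_n$. Also $\int_{I^c}|\xi|f=o(\Sigma)$.

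(ii) In the regular case $\operatorname{var}\xi\asymp\|\xi\|_2^2\asymp\Omega^2$. For each $\delta>0$ there is a tame $\zeta$ with $\|\xi-\zeta\|_2\le\delta\Omega$ for large $n$.

(iii) In the singular case, for each $k$ there is a sequence $\zeta$ with $f(1+v_\zeta/2)\in\mathcal N_n(1,k)$ and $|\int_I\xi fv_\zeta|\gtrsim C_n\rho_n$.

**Lemma 4.3:** under (A.1)–(A.3), $P\{\tilde f\in\mathcal A_n(4)\}\to1$ and $\int_I\xi(\tilde f-f)=O_p(C_n\rho_n)$. In the regular case,

$$\int_I\xi\,(\tilde f-f)=n^{-1}\sum_i\{\xi(X_i)-E\xi\}+o_p(\Sigma).$$

The theorems are deduced first, and the lemmas are proved afterwards.

**Proof of Theorems 1 and 2:** By (4.B) and the lemmas, $\Sigma\lesssim C_n\rho_n$. In the regular case $\Sigma/C_n\asymp\rho_n\asymp\sigma_n$.

*Upper bounds.* Let $f_n=f(1+v)\in\mathcal N_n(\Delta,k)$. The likelihood ratio of the sample has second moment at most $e^{\Delta^2}$ under $f$. So the $O_p$ and $o_p$ statements of Lemma 4.3 also hold under $f_n$. Applying Lemma 4.1 to $\tilde f$ and to $f_n$ gives

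$$C_n\log\frac{\hat h}{h_0(f_n)}=-\int_I\xi(\tilde f-f)+\int_I\xi fv+o_p(\Sigma).$$

Let $b'$ be conjugate to $b$. Since $|v|\le1$ on $I$, we have $\|v1_I\|_{b'}\le(\Delta^2/n)^{1/b'}\lesssim n^{-1/2}$. Hölder's inequality and Lemma 4.2(i) now give Theorem 1(i).

In the regular case, insert the representation of Lemma 4.3 and replace $\xi$ by the $\zeta$ of Lemma 4.2(ii). By Cauchy–Schwarz, the replacement error has mean absolute value $O(\delta\Sigma)$ under $f_n$. What remains is $-n^{-1}\sum\{\zeta(X_i)-E_{f_n}\zeta\}$. By (4.E), $\sup|\zeta|=o(n^{1/2}\Omega)$. Also $f_n/f\to1$ uniformly on the support of $\zeta$. Lindeberg's theorem, followed by $\delta\to0$, gives the normal limit.

*Lower bounds.* In the regular case take the same $\zeta$, with $\delta$ small, and put $f_u=f(1+uv_\zeta)$. By (4.E), $f_u\in\mathcal N_n(\Delta,k)$ for $|u|\le\Delta$ and large $n$. Lemmas 4.1 and 4.2 give, uniformly in such $u$,

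$$h_0(f_u)/h_0(f)=1-u\sigma_n\operatorname{corr}(\xi,\zeta)+o(\sigma_n),\qquad\operatorname{corr}(\xi,\zeta)\ge1-O(\delta).$$

Since $nEv_\zeta^2=1$ and $\sup|v_\zeta|\to0$, this family is locally asymptotically normal with unit information. The local asymptotic minimax theorem (van der Vaart 1998, Chapter 8) bounds the limit in Theorem 2 below by $E\ell\{(1-O(\delta))Z\}$. Let $\delta\to0$. The reverse inequality follows from the normal limit, which holds along every sequence.

For Theorem 1(ii), compare $u=0$ with $u=1/2$, using Lemma 4.2(iii) in the singular case. The two optimal bandwidths differ by a relative amount at least $3c\rho_n$, for some $c>0$. The two sample distributions are at total variation distance at most $\frac12(e^{1/4}-1)^{1/2}<\frac12$. So one of the two error probabilities is at least $1/4$. ∎

Two facts about sums of kernel values are needed for the lemmas. Consider $n$ independent trials, each of which puts a point in $du\subset[-1,1]$ with probability $\nu(u)\,du/n$. The value $n=\infty$ means a Poisson process of intensity $\nu$. Let $S$ be the sum of $K$ over the points. If $\nu(u)=nhf(x-hu)$, then $S$ has the law of $nh\hat f_h(x)$.

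**Lemma 4.4:** assume (A.1), and let $\lambda$ be large and $\lambda/n$ small. Let $\nu$ and a number $\gamma$ be $C^3$ functions of at most two parameters. Suppose $\nu\asymp\gamma\asymp\lambda$ and that $\nu$ has variation $O(\lambda)$. Put

$$\beta=\lambda^{-1/2}\Big(\int K\nu-\gamma\Big),\qquad\varsigma^2=\lambda^{-1}\int K^2\nu .$$

Suppose that $\nu/\lambda$, $\gamma/\lambda$, $\beta$ and their parameter derivatives up to order three are bounded by $H\ge1$. Then every parameter derivative of order at most three of

$$E|S^\theta-\gamma^\theta|^p-\theta^p\gamma^{\kappa-p}\lambda^{p/2}E|\varsigma Z+\beta|^p$$

is $O(H^C\lambda^\tau\eta)$, where $\eta=\lambda^{-1/2}+\lambda/n$.

**Proof:** Put $T=\lambda^{1/2}(S/\gamma-1)$. The loss is $\gamma^\kappa\lambda^{-p/2}\phi(T)$, where

$$\phi(z)=\lambda^{p/2}\big|(1+\lambda^{-1/2}z)_+^\theta-1\big|^p .$$

The function $\phi$ is free of the parameters. It satisfies $\phi(z)\le|z|^p$ and $\big|\phi(z)-\theta^p|z|^p\big|\lesssim\lambda^{-1/2}|z|^{p+1}$.

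Fix an integer $k_1>p+2$ and a much larger integer $k_0$. Discard the configurations with fewer than $k_0$ points. On these $S<\gamma/2$, so the loss is smooth in $\gamma$, and their contribution and its derivatives are $O(H^Ce^{-c\lambda})$. Let $\chi(t)$ be the Fourier transform of the remaining part of the law of $T$. Let $\chi_0=e^{\Lambda_0}$ be that of $(\lambda/\gamma)(\varsigma Z+\beta)$. Put $\omega=t\lambda^{1/2}/\gamma$. Below, "derivatives" means up to three in the parameters and up to $k_1$ in $t$.

For $|t|\le\lambda^{1/2}$, the full characteristic function of $T$ is $e^\Lambda$, where

$$\Lambda-\Lambda_0=\int\big(e^{i\omega K}-1-i\omega K+\tfrac12\omega^2K^2\big)\nu+n\{\log(1+z)-z\},\qquad z=n^{-1}\int(e^{i\omega K}-1)\nu .$$

This difference and its derivatives are $O\{H^C(1+|t|)^C\eta\}$. Since $|z|^2\le-2\operatorname{Re}z\int\nu/n$, both exponents have real part at most $-ct^2$. So on this range $\chi-\chi_0$ and its derivatives are

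$$O\{H^C\eta(1+|t|)^Ce^{-ct^2}+H^Ce^{-c\lambda}\}.$$

For $|t|>\lambda^{1/2}$, put $\hat\nu=\int e^{i\omega K}\nu$ and $\bar\nu=\int\nu$. Let $d$ be the degree of $K$. Van der Corput's lemma (Stein 1993, Chapter VIII) gives $|\hat\nu|\lesssim\lambda|\omega|^{-1/d}$. Also $|\hat\nu|\le\bar\nu-c\lambda$, because $\nu\gtrsim\lambda$ and $K(U)$ has a density.

Now $e^{it\lambda^{1/2}}\chi(t)$ equals $\{1+(\hat\nu-\bar\nu)/n\}^n$ minus its Taylor polynomial of degree $k_0-1$ in $\hat\nu$ at zero. Its partial derivatives of order $j$ in $(\hat\nu,\bar\nu)$ are therefore $O(e^{-c\lambda}|\omega|^{-(k_0-j)/d})$. Differentiation in the parameters introduces at most three powers of $\omega$. For large $k_0$, then, $\chi$ and its derivatives are $O(H^Ce^{-c\lambda}|\omega|^{-1})$ on this range. The same holds for $\chi_0$.

All the derivatives of $\chi-\chi_0$ thus have $L_2(dt)$ norm $O(H^C\eta)$. By Plancherel's theorem and Cauchy–Schwarz, the difference of the two densities and its parameter derivatives have norm $O(H^C\eta)$ in $L_1\{(1+|z|)^{p+1}dz\}$. The two bounds on $\phi$ complete the proof. ∎

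**Lemma 4.5:** assume (A.1), and write $\mathcal D=\lambda\,d/d\lambda$ and $c_*=\theta^pR(K)^{p/2}E|Z|^p$.

(i) For $j\le2$, $\mathcal D^j\Pi=c_*\mathcal D^j\lambda^\tau+O(\lambda^{\tau-1/2})$ as $\lambda\to\infty$.

(ii) $\mathcal D\Pi$ is locally absolutely continuous, and $\Pi+|\mathcal D\Pi|\lesssim\mu$. On every interval of unit length in $\log\lambda$, the function $\mathcal D^2\Pi/\mu$ has $L_2$ norm $O(1)$ in the regular case. In the singular case it has $L_b$ norm $O\{(2-b)^{-1/2}\}$ for $1\le b<2$.

(iii) In the singular case, $\mathcal D^2\Pi\ge c\{K(0)-\lambda\}^{-1/2}-C$ on $(K(0)/2,K(0))$.

**Proof:** Part (i) is Lemma 4.4 with $n=\infty$ and $\nu\equiv\gamma=\lambda e^s$. It remains to treat bounded $\lambda$. Let $T_k$ be a sum of $k$ independent copies of $K(U)$, with $U$ uniform on $[-1,1]$. Then

$$\Pi(\lambda)=e^{-2\lambda}\lambda^\kappa+\sum_{k\ge1}e^{-2\lambda}\frac{(2\lambda)^k}{k!}E|T_k^\theta-\lambda^\theta|^p .$$

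Let $\pi_k(z)$ be $z$ times the density of $T_k$, which is the density of $\log T_k$ at $\log z$. By symmetry of the summands, $\pi_k(z)=kE\pi_1(z-T_{k-1})$. By (A.1), $\pi_1$ is bounded, except that $\pi_1(z)\asymp\{K(0)-z\}^{-1/2}$ near $K(0)$ when $K'(0+)=0$.

So $\pi_k\lesssim k$ for $z\le K(0)/2$, and for all $z$ if $K'(0+)\ne0$. In every case $\pi_k$ has $L_b$ norm $O\{k(2-b)^{-1/2}\}$ on unit intervals of $\log z$.

The function $|T_k^\theta-\lambda^\theta|^p$ and its first two $\mathcal D$-derivatives are $O(k^\kappa)$, apart from one term of the second derivative. For $p>1$ that term is $O(|u|^{p-2}1_{|u|\le1})$, where $u=\log(T_k/\lambda)$. This function of $u$ lies in $L_s$ for some $s>1$. By Young's inequality, the expectation of the term has local $L_2$ norm $O(k)$.

For $p=1$ the term is a point mass, and its expectation is $2\lambda\pi_k(\lambda)\ge0$. Summing over $k$ gives (ii), since $\kappa\ge1$. The term $k=1$ gives (iii). ∎

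These facts yield bounds on $\xi$, valid whenever it is evaluated at a bandwidth $h\asymp N/n$. Write $\xi=\xi^P+\xi^B$, where $\xi^B$ comes from $B$ and

$$\xi^P=(nh)^{1-\kappa}\Theta(nhf),\qquad\Theta(\lambda)=\lambda^{-1}(\mathcal D^2-\kappa\mathcal D)\Pi(\lambda).$$

For large $\lambda$,

$$\Theta(\lambda)=-\tfrac p2\tau c_*\lambda^{\tau-1}+O(\lambda^{\tau-3/2}).\tag{4.F}$$

By Lemma 4.5, $|\xi^P|\lesssim w/f$ pointwise where $Nf$ is large. Elsewhere this holds on average over each interval on which $\log f$ changes by one. In the regular case it also holds in mean square over such intervals. The same statements apply to $D^2\{(nh)^{-\kappa}\Pi(nhf)\}/f$.

Next, $G$ is a constant multiple of $(nh)^{-p/2}f^\tau\Gamma(\beta)$, where

$$\Gamma(\beta)=E|Z+\beta|^p,\qquad\beta=\tfrac12m_2\{nh^5/R(K)\}^{1/2}f''f^{-1/2}.$$

Here $nh^5\asymp A^{2/p}$. The function $\Gamma$ is smooth and even, with $|\Gamma^{(j)}|\lesssim(1+|\beta|)^{p-j}$. So $B$ contains the factor $\beta^2$. By (A.2), each of $D\partial_1B$, $D\partial_2B$ and $D^2B/f$, and $\langle x\rangle^j$ times its $j$th $x$-derivative, is bounded by a constant times

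$$A^C(2+|\psi|)^CN^{-p/2}f^\tau\ \le\ A^C(2+|\psi|)^C\max(f,N^{-1})\,w/f.\tag{4.G}$$

Combining these bounds with (4.B)–(4.D) gives

$$\|\xi\|_1+\|\xi^B\|_2\lesssim N^{-p/2}A^C,\qquad\int_I|\xi|f\varepsilon\le n^{1/100+o(1)}\Sigma,\qquad\int_{nq\le4n^{1/20}}(|\xi|f+|D^2J|)=o(\Sigma).\tag{4.H}$$

**Proof of Lemma 4.1:** Put $f_t=f+t(f_1-f)$ for $0\le t\le1$. Put $h=e^sN/n$, with $s$ in a fixed compact interval. Take a smooth partition of unity $\chi_1+\chi_2+\chi_3=1$ in which

* $\chi_1$ is a fixed function of $Nf/n^{1/20}$, equal to 0 below 1 and to 1 above 2;
* $\chi_3$ is a fixed function of $nq/n^{1/20}$, equal to 1 below 2 and to 0 above 3.

These two have disjoint supports for large $n$. Let $M_i(s,t)$ be the risk $M(f_t,h)$ with weight $\chi_i$ inserted in the integral.

*Step 1: the far tails.* Since $\hat f_h^\theta$ is the $\ell_{1/\theta}$ norm of the numbers $\{K_h(x-X_i)/n\}^\theta$,

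$$\big|\partial_s|\hat f_h^\theta-f_t^\theta|^p\big|\le p(\hat f_h^\theta+f_t^\theta)^{p-1}\sum_i\big|\partial_s\{K_h(x-X_i)/n\}^\theta\big| .$$

Within distance $h$ of the support of $\chi_3$, the density $f_t$ is at most $n^{-9/10}$ and has mass $O(n^{-14/15})$. So, given $X_i$, the factor before the sum has mean $O(N^{-\theta(p-1)})$.

The $i$th summand has $x$-integral $O(hN^{-\theta})$, because $K^\theta$ is absolutely continuous. Hence $M_3$ has Lipschitz constant $O(N^{1-\kappa}n^{-14/15})$ in $s$. Bounding the loss by $\hat f_h^\kappa+f_t^\kappa$ gives the same bound for $M_3$ itself. By (4.C), both are $o(\Sigma)$.

The next two steps compare $M_1+M_2$ with

$$M^\circ(s,t)=\int\chi_1G(f_t,f_t'',h)+\int\chi_2(nh)^{-\kappa}\Pi(nhf_t).$$

They show that for $i+j\le3$,

$$|\partial_s^i\partial_t^jM^\circ|\le n^{o(1)}\!\int_Iw\varepsilon^j,\qquad|\partial_s^i\partial_t^j(M_1+M_2-M^\circ)|\le n^{-1/40+o(1)}\!\int_Iw\varepsilon^j.\tag{4.I}$$

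*Step 2: the support of $\chi_1$.* At each $x$ apply Lemma 4.4 with

$$\lambda=Nf(x),\qquad\nu(u)=nhf_t(x-hu),\qquad\gamma=nhf_t(x),$$

and with parameters $s$ and $t\varepsilon(x)$. Taylor's theorem and the symmetry of $K$ give

$$\varsigma^2=R(K)\gamma/\lambda+O(hn^{o(1)}),\qquad\beta=\tfrac12\lambda^{-1/2}nh^3m_2f_t''(x)+O(hn^{o(1)}).$$

The parameter derivatives of the remainders obey the same bounds. Since $Nh^4=n^{o(1)}$, we may take $H=n^{o(1)}$. Also $\eta\lesssim n^{-1/40}$. Multiplying by $(nh)^{-\kappa}$ and integrating gives this part of (4.I).

*Step 3: the support of $\chi_2$.* Here the local risk need not be smooth in the centering value $\gamma$, so $\gamma$ is made the variable of integration. In each tail substitute

$$z=\log\gamma=\log(nh)+\psi(x)+\log\{1+tv(x)\}.$$

The $y$-derivative of the right side is bounded away from zero. Its derivatives up to order four are bounded by $n^{o(1)}$, and each $t$-derivative carries a factor $\varepsilon$. Let $x=X(z,s,t)$ be the inverse. Implicit differentiation at fixed $z$ gives, for $i+j\le3$,

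$$\big|\partial_s^i\partial_t^j\{\chi_2(X)|X_z|\}\big|\le n^{o(1)}\varepsilon^j|X_z|,\qquad\Big|\partial_s^i\partial_t^j\log\frac{\nu(u)}\gamma\Big|\le hn^{o(1)}\varepsilon^j.\tag{4.J}$$

The second bound uses $\nu(u)/\gamma=f_t(X-hu)/f_t(X)$.

This tail contributes $(nh)^{-\kappa}\int\chi_2(X)|X_z|\,Q\,dz$ to $M_2$, where

$$Q=\sum_k\binom nkn^{-k}\Big(1-\frac{\bar\nu}n\Big)^{n-k}\int\Big|\Big\{\sum_{l\le k}K(u_l)\Big\}^\theta-\gamma^\theta\Big|^p\prod_{l\le k}\nu(u_l)\,du_l .$$

Its contribution to $M^\circ$ is the same with $\Pi(\gamma)$ in place of $Q$. At fixed $z$, neither $\Pi(\gamma)$ nor the loss inside $Q$ depends on $(s,t)$. Only the probability weights are differentiated.

By (4.J), the derivatives of the logarithms of these weights are bounded by $(k+\gamma)hn^{o(1)}\varepsilon^j$. For each $l$,

$$E\{|S^\theta-\gamma^\theta|^p(k+\gamma)^l\}\lesssim\mu(\gamma)(1+\gamma)^l .$$

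For $\gamma\ge1$ this follows from $|S^\theta-\gamma^\theta|\le\gamma^{\theta-1}|S-\gamma|$ and Rosenthal's inequality. For $\gamma\le1$ it follows by bounding the loss by $C(k^\kappa+\gamma^\kappa)$. As $\gamma\lesssim n^{1/20}$, the derivatives of $Q$ of orders one to three are bounded by $n^{-3/20+o(1)}\mu(\gamma)\varepsilon^j$.

Finally, for $k\le n^{1/10}$ the weights are $1+O(n^{-1/10+o(1)})$ times those of a Poisson process of rate $\gamma$. Larger $k$ contribute $O(\gamma e^{-n^c})$ under either law. So $|Q-\Pi(\gamma)|\le n^{-1/10+o(1)}\mu(\gamma)$. Leibniz's rule and (4.J) now complete the proof of (4.I).

*Step 4: size and curvature.* The function $F(\sigma,\beta)=E|\sigma Z+\beta|^p$ is convex and homogeneous of degree $p$. It is nondecreasing in each variable on the positive quadrant. Along $(\sigma e^{-s/2},|\beta|e^{2s})$, Euler's identity therefore gives

$$\partial_s^2F\ge\tfrac14\sigma F_\sigma+4\beta F_\beta\ge\tfrac p4F .$$

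Together with the bounds on $\Gamma^{(j)}$, this gives $D^2G\asymp G$. On $\{Nf\ge1\}$,

$$w\lesssim G\lesssim w+h^{2p}f^\kappa|f''/f|^p,$$

and $h^{2p}\asymp N^{-p/2}A\asymp\int w$. By Lemma 4.5, (4.B) and (4.G), $\int D^2J$ differs from $\int_{Nf\ge1}D^2G$ by $o(\int w)$. Hence, uniformly in $s$,

$$\int D^2J\asymp\int w,\qquad M^\circ(s,0)\lesssim\int w .\tag{4.K}$$

With Step 1 and (4.I), this gives $M(f_1,N/n)\lesssim\int w$.

*Step 5: location of the minimizers.* Let $\delta>0$ be small, and suppose first that $h\le\delta N/n$. On $\{Nf\ge1/\delta\}$, with $\gamma=nhf_1(x)$,

$$E|(S/\gamma)^\theta-1|^p\gtrsim\min(1,\gamma^{-p/2})\gtrsim(\delta Nf)^{-p/2}.$$

The first inequality follows from the Berry–Esseen theorem for large $\gamma$, and from $P(S=0)\ge c$ for bounded $\gamma$. Since $A(\delta N)\sim A(N)$, we get $M(f_1,h)\gtrsim\delta^{-p/2}\int w$.

For larger bandwidths, there is a fixed compact interval $I_0$ such that

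$$\int_{I_0}|K_h*f_1-f_1|\gtrsim\min(h^2,1)\quad\text{for all }h>0 .$$

For small $h$, integrate against a smooth compactly supported $\varphi$ with $\int f\varphi''\ne0$. For very large $h$, use $K_h*f_1\le K(0)/h$. For intermediate $h$, use compactness and $K_h*f\ne f$. In each case $\int|f_1-f|\to0$ makes the bound uniform in $f_1$.

On $I_0$,
$$|\hat f_h-f_1|\lesssim|\hat f_h^\theta-f_1^\theta|+|\hat f_h^\theta-f_1^\theta|^{1/\theta},$$
and $1/\theta\le p$. Jensen's inequality gives $M(f_1,h)\gtrsim\min(h,1)^{2p}$. For $h\ge N/(\delta n)$ and large $n$ this is $\gtrsim\delta^{-2p}\int w$.

The implied constants do not depend on $\delta$. Comparison with Step 4 shows that minimizers exist, and that they lie in the interior of a fixed interval of $s$. Now (4.K) gives $C_n\asymp\int w$.

*Step 6: expansion.* Put $\Psi=\partial_s(M_1+M_2)$, and let $s_0,s_1$ correspond to $h_0(f),h_0(f_1)$. By Step 1, both $\Psi(s_0,0)$ and $\Psi(s_1,1)$ are $o(\Sigma)$.

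Second derivatives of $M^\circ$ may be computed under the $x$-integral. To see this, approximate $\Pi$ by smooth functions, with two derivatives converging locally in $L_1$, and use the substitution of Step 3. In the mixed derivative, integrate the term containing $(fv)''$ twice by parts.

On the support of $\chi_1$, Lemma 4.5(i) allows $G(f,0,h)$ to be replaced by $(nh)^{-\kappa}\Pi(nhf)$. On the support of $\chi_2$, the terms in $B$ are smaller than $w\varepsilon^j$ by the factor $n^{-3/4+o(1)}$, by (4.G). The support of $\chi_3$ is covered by (4.H). With (4.D) and (4.I) this gives

$$\partial_s\Psi(s,0)=\int D^2J+O\Big(n^{-1/40+o(1)}\!\int w\Big),\qquad\partial_t\Psi(s_0,0)=\int_I\xi fv+o(\Sigma).$$

By (4.I), $|\Psi(s_1,0)|\le n^{1/100+o(1)}\Sigma$. So (4.K) gives

$$|s_1-s_0|\le n^{1/100+o(1)}\Sigma\Big/\!\int w.$$

Expand $\Psi(s_1,1)$ about $(s_0,0)$. By (4.I), the second order remainder is at most

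$$n^{o(1)}\Big\{(s_1-s_0)^2\!\int w+|s_1-s_0|\int_Iw\varepsilon+\int_Iw\varepsilon^2\Big\},$$

which is $o(\Sigma)$ by (4.C) and (4.D). Replacing $\partial_s\Psi(s_0,0)$ by $C_n$ costs at most $n^{1/100-1/40+o(1)}\Sigma$. Hence $C_n(s_1-s_0)+\int_I\xi fv=o(\Sigma)$. ∎

**Proof of Lemma 4.2:** (i) By (4.A), (4.H) and the mean square bound on $\xi^P$, we have $\|\xi\|_2\lesssim\Omega$ in the regular case. In the singular case the same holds after removing the part of $\xi^P$ on $\{Nf\le C\}$, for large $C$. By Lemma 4.5(ii), that part has $L_b$ norm

$$\lesssim(\log n)^{1/2}(W/N)^{1/b}\lesssim(N^{-1}W\log n)^{1/2}.$$

This gives the first claim. The second is contained in (4.H).

(ii) Replace $\Theta$ by a smooth function which vanishes near 0, equals the leading term of (4.F) for large $\lambda$, and is close to $\Theta$ in $L_2$ in between. Multiply $\xi^B$ by a smooth function of $Nf$ equal to 0 below 1 and to 1 above 2. The resulting $\zeta$ is tame.

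For small $\lambda_0$, the region $Nf\le\lambda_0$ contributes $O(\lambda_0^{(1-a)/2}\Omega^2)$ to $\|\xi-\zeta\|_2^2$. For large $\lambda_1$, the region $Nf\ge\lambda_1$ contributes $O(\Omega^2/\lambda_1)$. With these two values fixed, the middle region contributes an arbitrarily small multiple of $\Omega^2$. The change in $\xi^B$ is negligible by (4.G). This proves the approximation.

It remains to bound the variance below. Suppose first that $V\to\infty$. By (4.A) and (4.H), both $|E\xi|$ and $\|\xi^B\|_2$ are $o(\Omega)$, so it suffices to show $\|\xi^P\|_2\gtrsim\Omega$. For $\tau>0$ this follows from (4.F).

For $\tau=0$ we have $V\asymp NW$, so it suffices that $\Theta$ is not zero almost everywhere. If it were, then $\Pi=c_1+c_2\lambda^\kappa$. That contradicts $\Pi(0+)=0$ and $\Pi(\infty)=c_*$.

Now suppose that $V$ is bounded, so that $C_n\asymp\Omega$. Let $f_1$ be the density of $(1+n^{-1/2})X_1$. By (A.2), $f_1\in\mathcal A_n(4)$ and $\int_I(f_1-f)^2/f\lesssim n^{-1}$. By scale equivariance we may take $h_0(f_1)=(1+n^{-1/2})h_0(f)$. Lemma 4.1 gives

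$$n^{-1/2}\Omega\lesssim(n^{-1}\operatorname{var}\xi)^{1/2}+|E\xi|\,n^{-14/15}+o(\Sigma),$$

and so $\operatorname{var}\xi\gtrsim\Omega^2$.

(iii) Here $\kappa=1$, $\tau=1/2$, $V\to\infty$ and $C_n^2\rho_n^2\asymp(V+W\log n)/(nN)$.

When $V\ge W\log n$, let $\zeta$ be $-(Nf)^{-1/2}$, smoothly cut off to vanish where $Nf$ is below a large constant. This $\zeta$ is tame. By (4.A), (4.F) and (4.H), $\operatorname{cov}(\xi,\zeta)\asymp\operatorname{var}\zeta\asymp V/N$. Membership in $\mathcal N_n(1,k)$ follows from (4.E).

Otherwise take $\zeta=\varphi\{K(0)-nh_0f\}$. Here $\varphi$ is smooth and nonnegative, equals $u^{-1/2}$ on $[2n^{-\delta},u_0]$, vanishes off $[n^{-\delta},2u_0]$, and has $|\varphi^{(j)}(u)|\lesssim u^{-j-1/2}$. For small fixed $u_0$, Lemma 4.5(iii) gives

$$E\xi^P\zeta\gtrsim N^{-1}W\log n\asymp E\zeta^2.$$

Since $E\zeta\lesssim W/N$, the means and $\xi^B$ are negligible. So $\operatorname{cov}(\xi,\zeta)\gtrsim\operatorname{var}\zeta\asymp N^{-1}W\log n$. On the support of $\zeta$, (A.2) gives $q\le n^{o(1)}W/N$. Hence on $I$,

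$$\langle x\rangle^j|v_\zeta^{(j)}|\le n^{\delta(j+1/2)+o(1)}(nq)^{-1/2}.$$

This gives membership in $\mathcal N_n(1,k)$ if $\delta(k+1/2)<1/100$.

In both cases, part (i) gives $\int_I\xi fv_\zeta=\operatorname{cov}(\xi,\zeta)/(n\operatorname{var}\zeta)^{1/2}+o(\Sigma)$, which proves the claim. ∎

**Proof of Lemma 4.3:** Work on the $y$ scale, and put $q_j=E\hat q_j$ and $\delta_j=\hat q_j/q_j-1$. The function

$$\log\int L(u)\,q(y-tu)/q(y)\,du$$

is even in $t$ and vanishes at $t=0$. Its derivatives of each order are bounded by $n^{o(1)}$ for $y\in I$ and $|t|\le rg$. By the choice of the $d_j$, the function $\sum d_j\log(q_j/q)$ and its first four derivatives are bounded by $g^{2r}n^{o(1)}=n^{-2+o(1)}$.

On $I$ we have $ngq\ge n^{1/25}$. Apply Bernstein's inequality on a polynomially fine grid. With probability tending to one, uniformly on $I$ and for $i\le4$,

$$|\delta_j^{(i)}|\le n^{o(1)}g^{-9/2}(nq)^{-1/2}=o(\varepsilon).$$

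On this event $\tilde q$ is given by the product formula throughout $I$. There $\tilde q/q-1$ and its first four derivatives are $o(\varepsilon)$, and

$$\tilde q=q\Big\{1+\sum_jd_j\delta_j+O(\varepsilon^2)\Big\}.\tag{4.L}$$

Everywhere, $\tilde q\lesssim\hat q_1$. With probability tending to one, at most $n^{1/20}\log n$ observations lie within $g$ of $I^c$. Then off $I$, $\tilde q$ has mass $O(n^{-19/20}\log n)$ and height $O(g^{-1}n^{-19/20}\log n)$.

For any $\varphi$ with $\|\varphi\|_1<\infty$,

$$\int_I\varphi q\sum_jd_j\delta_j\,dy=n^{-1}\sum_i\{\mathcal T\varphi(Y_i)-E\mathcal T\varphi\},\qquad\mathcal T\varphi=\sum_jd_j\,L_{jg}*(\varphi1_Iq/q_j).$$

Since $q$ is nearly constant over each window meeting $I$, $\|\mathcal T\varphi\|_s\lesssim\|\varphi\|_s$ uniformly for $1\le s\le2$. Also $\sup|\mathcal T\varphi|\le n^C\|\varphi\|_1$. As $2-b=1/\log n$, these two bounds imply $\|\mathcal T\varphi\|_2\lesssim\|\varphi\|_b$.

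Since $\sum d_j=1$, we have $\|\mathcal T1-1\|_2\to0$. So (4.L) and the bound off $I$ give $\int\tilde q=1+o_p(n^{-1/2})$. This proves $P\{\tilde f\in\mathcal A_n(4)\}\to1$.

By (4.A) and (4.H), $\|\xi\|_1\lesssim\Omega$ and $\int_I|\xi|f\varepsilon^2=o(\Sigma)$. Therefore

$$\int_I\xi(\tilde f-f)=n^{-1}\sum_i\{\mathcal T\xi(Y_i)-E\mathcal T\xi\}+o_p(\Sigma).$$

By Lemma 4.2(i), the right side is $O_p(C_n\rho_n)$.

Finally, a tame $\zeta$ satisfies $\|\mathcal T\zeta-\zeta\|_2\le gn^{o(1)}\Omega$. In the regular case, Lemma 4.2(ii) and the boundedness of $\mathcal T$ then give $\|\mathcal T\xi-\xi\|_2=o(\Omega)$. So $\mathcal T\xi$ may be replaced by $\xi$. ∎

## References

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987) *Regular Variation*, Cambridge University Press.

Chiu, S.-T. (1991) Bandwidth selection for kernel density estimation, *Ann. Statist.*, 19, 1883–1905.

Devroye, L. (1989) The double kernel method in density estimation, *Ann. Inst. H. Poincaré Probab. Statist.*, 25, 533–580.

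Devroye, L. and Györfi, L. (1985) *Nonparametric Density Estimation: The $L_1$ View*, Wiley, New York.

Devroye, L. and Lugosi, G. (1996) A universally acceptable smoothing factor for kernel density estimates, *Ann. Statist.*, 24, 2499–2512.

Fan, J. and Marron, J. S. (1992) Best possible constant for bandwidth selection, *Ann. Statist.*, 20, 2057–2070.

Faraway, J. J. and Jhun, M. (1990) Bootstrap choice of bandwidth for density estimation, *J. Amer. Statist. Assoc.*, 85, 1119–1122.

Goldenshluger, A. and Lepski, O. (2011) Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality, *Ann. Statist.*, 39, 1608–1632.

Hall, P. (1987) On Kullback–Leibler loss and density estimation, *Ann. Statist.*, 15, 1491–1519.

Hall, P. (1990) Using the bootstrap to estimate mean squared error and select smoothing parameter in nonparametric problems, *J. Multivariate Anal.*, 32, 177–203.

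Hall, P. and Marron, J. S. (1987) Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation, *Probab. Theory Related Fields*, 74, 567–581.

Hall, P. and Marron, J. S. (1991) Lower bounds for bandwidth selection in density estimation, *Probab. Theory Related Fields*, 90, 149–173.

Hall, P., Marron, J. S. and Park, B. U. (1992) Smoothed cross-validation, *Probab. Theory Related Fields*, 92, 1–20.

Hall, P., Sheather, S. J., Jones, M. C. and Marron, J. S. (1991) On optimal data-based bandwidth selection in kernel density estimation, *Biometrika*, 78, 263–269.

Hall, P. and Wand, M. P. (1988) Minimizing $L_1$ distance in nonparametric density estimation, *J. Multivariate Anal.*, 26, 59–88.

Jones, M. C., Marron, J. S. and Park, B. U. (1991) A simple root n bandwidth selector, *Ann. Statist.*, 19, 1919–1932.

Kanazawa, Y. (1993) Hellinger distance and Kullback–Leibler loss for the kernel density estimator, *Statist. Probab. Lett.*, 18, 315–321.

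Stein, E. M. (1993) *Harmonic Analysis*, Princeton University Press.

Taylor, C. C. (1989) Bootstrap choice of the smoothing parameter in kernel density estimation, *Biometrika*, 76, 705–712.

Terrell, G. R. and Scott, D. W. (1980) On improving convergence rates for nonnegative kernel density estimators, *Ann. Statist.*, 8, 1160–1163.

van der Vaart, A. W. (1998) *Asymptotic Statistics*, Cambridge University Press.

Wand, M. P., Marron, J. S. and Ruppert, D. (1991) Transformations in density estimation, *J. Amer. Statist. Assoc.*, 86, 343–353.
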